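# One Switching Covariance for All Look Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Capon scan estimates one covariance matrix and steers it everywhere. The universal switching beamformer (USB) gives up this property, because its posterior over memory lengths depends on the look direction. This paper asks whether one causal sequence of covariance matrices can have logarithmic switching regret in all directions at once, each direction being compared with its own best segmentation. Sharing a memory across directions is shown to fail. With three sensors and two directions, every data-dependent common window or common posterior incurs regret of order at least $n^{1/3}$ per segment on some sequence of $n$ snapshots. A single covariance nevertheless suffices. For $N$ sensors and $B$ directions, a deterministic polynomial-time tracker matches any bank of beamformers in every direction, up to a cumulative output power of order $\ln N\ln B$. This overhead does not depend on the record length or the number of switches. Logarithmic regret is also attainable over the entire sphere of steering vectors.

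**Index Terms**—Adaptive beamforming, bearing-time records, covariance matrices, defensive forecasting, switching regret.

## I. Introduction

Array processors seldom listen in only one direction. A bearing-time record requires a beamformer at every bearing, and Capon's method [1] supplies all of them from one covariance matrix. The matrix can be stored, passed to another processor, and steered toward a direction that is chosen later.

In a changing environment, the estimator must also decide how much of the past to retain. Mittal, Corey, Buck and Singer [2] make this decision with the USB, which mixes over covariance histories using the transition diagram of Willems [3] and Kozat and Singer [4]. The histories are weighted by their output power in the look direction. A scan formed in this way uses a different posterior at each bearing, and its weights need not be the Capon weights of any one matrix. The posteriors have good reason to differ, since a change that matters at one bearing may be irrelevant at another. It is therefore natural to ask whether universal switching is compatible with a single covariance.

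The closest earlier work concerns forecasts that are scored by several losses. Against a constant competitor, one forecast can have logarithmic regret for all Lipschitz or smooth proper losses [5], [6]. Against time-varying competitors, Chernov and Vovk [7] obtain constant regret for finitely many mixable proper losses by defensive forecasting. They find the forecast by bisection for binary outcomes, while larger outcome spaces call for a fixed-point argument [8]. The efficient high-dimensional methods of [9]–[11] avoid the fixed point by issuing a random forecast. For infinite families of losses, logarithmic regret can be impossible: all mixable proper losses together force order $n^{1/3}$ against two competitors [12].

This paper shows that one covariance can serve every direction, although one memory cannot. An adaptation of the argument of [7], [8] first establishes that suitable matrices exist. The main construction then replaces the fixed point by $O(\ln N)$ convex programs. It uses no randomization and loses only a factor $O(\ln N)$ in the overhead. No earlier deterministic polynomial-time guarantee of this kind is known to the author. Finally, two examples show that a shared window cannot achieve logarithmic regret, and that an overhead of order $\ln B$ is unavoidable against general banks.

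## II. Signal Model

An array with $N\ge2$ channels observes arbitrary snapshots $x_t\in\mathbb R^N$ with $\|x_t\|^2\le A_x$. As in [2], the signals are real and the weights are bounded. For a unit steering vector $\nu$, the admissible weights are
$$
\mathcal W_\nu=\{w:\ \nu^Tw=1,\ \|w\|^2\le A_w\},\qquad A_w>1 .
$$
Every output power is then at most $\kappa=A_xA_w$. For $R\succ0$, the Capon beamformer and its power are
$$
w_\nu(R)=\arg\min_{w\in\mathcal W_\nu}w^TRw,\qquad H_\nu(R)=\min_{w\in\mathcal W_\nu}w^TRw. \tag{1}
$$
This is the beamformer with a white-noise-gain constraint [13]. It is proportional to $(R+\lambda I)^{-1}\nu$ for some $\lambda\ge0$. The minimizer is unique, and hence continuous in $R$.

Write $\|d\|_R^2=d^TRd$. The optimality condition $w_\nu(R)^TR\,(u-w_\nu(R))\ge0$ gives
$$
u^TRu-H_\nu(R)\ \ge\ \|u-w_\nu(R)\|_R^2\qquad(u\in\mathcal W_\nu). \tag{2}
$$

For $0\le k<n$, the regret of weights $w_1,\dots,w_n$ in direction $\nu$ is
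$$
\mathrm{Reg}_\nu(k,n)=\sum_{t=1}^n(w_t^Tx_t)^2-\min\sum_{t=1}^n(u_t^Tx_t)^2,
$$
where the minimum is over sequences in $\mathcal W_\nu$ with at most $k$ changes. Both $k$ and the change times may depend on $\nu$.

A *tracker* announces a matrix $R_t\succ0$ before $x_t$ arrives and uses $w_\nu(R_t)$ in every direction. The scale of $R_t$ is immaterial. A *scan* is a set of directions $\nu_1,\dots,\nu_B$, and a *bank* is a tuple $u=(u_1,\dots,u_B)$ with $u_b\in\mathcal W_{\nu_b}$. The bank of Capon weights of $R$ is denoted by $w(R)$. The tracker may consult a reference bank $\bar w_t$, also announced before $x_t$. The principal example consists of $B$ separate USBs.

The following elementary fact will be used twice:
$$
A\preceq \operatorname{tr}(RA)\,R^{-1}\qquad(A\succeq0,\ R\succ0). \tag{3}
$$

## III. Universal Covariance Tracker

### A. Deriving an Upper Bound

#### 1) One look direction

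The bound displayed in [2] charges each segment for the choice of a dominant-mode rank. The competitor here ranges over all of $\mathcal W_\nu$, so the standard argument [2]–[4] is repeated with the cost of learning the weights included.

At time $t$, let the state that began at time $s$ use $w_\nu(S)$, where $S=A_xI+\sum_{j=s}^{t-1}x_jx_j^T$. Put $z=w_\nu(S)^Tx_t$ and $h=x_t^TS^{-1}x_t$. By (2),
$$
H_\nu(S+x_tx_t^T)-H_\nu(S)\ge\min_d\big\{\|d\|_S^2+(z+d^Tx_t)^2\big\}=\frac{z^2}{1+h}\ge z^2-\kappa\ln(1+h).
$$
Since $1+h=\det(S+x_tx_t^T)/\det S$, these inequalities telescope. On a segment of length $m$, the state therefore exceeds the power of any fixed admissible weight by at most $\kappa+\kappa N\ln(1+m/N)$.

The USB averages over segmentations. Each is weighted by its Krichevsky–Trofimov prior times the product of $f(z)=e^{-z^2/2\kappa}$ over its past outputs. The function $f$ is concave for $z^2\le\kappa$. By Jensen's inequality, the mixture exceeds the power of a segmentation with prior $P$ by at most $2\kappa\ln(1/P)$.

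Under this prior, a segment reaches length $m$ with probability $\binom{2m-2}{m-1}4^{1-m}\ge1/(2\sqrt m)$, and then ends with probability $1/(2m)$. Summing over $k+1$ segments and using concavity of the logarithm bounds the regret of the USB by
$$
U(k,n)=\kappa(k+1)\left[N\ln\Big(1+\frac{n}{(k+1)N}\Big)+3\ln\frac n{k+1}+4\right]. \tag{4}
$$

#### 2) The strategy

The tracker maintains a probability vector $\pi$ over the scan, favoring directions in which it has fallen behind the reference bank. For any tuple of vectors $u$, define
$$
Q(u)=\sum_{b=1}^B\pi_b\,u_bu_b^T .
$$
Thus $x^TQ(u)x$ is the average output power of the bank $u$ on the snapshot $x$.

Let $\Gamma\ge1$ and $0<\epsilon\le1$. A matrix $R\succ0$ is called a *$(\Gamma,\epsilon)$-certificate* for $(\pi,\bar w)$ if its condition number is at most $2^{10}N^3A_w/\epsilon$ and its bank $w=w(R)$ satisfies
$$
Q(w-\bar w)\ \preceq\ \Gamma\,\big[Q(\bar w)-Q(w)+\epsilon I\big]. \tag{5}
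$$
In words, any departure from the reference outputs must be paid for by a reduction in average power, whatever the next snapshot may be.

Let $z_{b,t}$ and $\bar z_{b,t}$ be the outputs of the tracker and the reference bank, and set
$$
D_b(t)=\sum_{j\le t}(z_{b,j}^2-\bar z_{b,j}^2),\qquad \eta=\frac1{2\kappa\Gamma},\qquad \epsilon_t=\frac1{t(t+1)} .
$$
At time $t$, the tracker takes $\pi_b\propto e^{\eta D_b(t-1)}$ and announces a $(\Gamma,\epsilon_t)$-certificate for $(\pi,\bar w_t)$.

To analyze one step, put $r=(z^2-\bar z^2)/2\kappa$ and $c=(z-\bar z)^2/2\kappa$. The tangent inequality $f(\bar z)\le f(z)+f'(z)(\bar z-z)$ reads $e^r\le1+r+c$. It follows that
$$
e^{r/\Gamma}-1-r/\Gamma\ \le\ c/\Gamma^2 . \tag{6}
$$
Indeed, for $r\ge0$ the power series bounds the left side by $(e^r-1-r)/\Gamma^2$. For $r<0$ the left side is at most $r^2/2\Gamma^2$, and $r^2/2\le c$ because $(z+\bar z)^2\le4\kappa$.

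Averaging (6) and applying (5) gives
$$
\sum_b\pi_be^{\eta(z_{b,t}^2-\bar z_{b,t}^2)}\le1+\eta\,x_t^T\Big[Q(w)-Q(\bar w)+\frac{Q(w-\bar w)}\Gamma\Big]x_t\le1+\eta\epsilon_tA_x .
$$
Since $\sum_t\epsilon_t=1$, it follows that $\sum_be^{\eta D_b(n)}\le Be^{\eta A_x}$. Hence
$$
D_b(n)\le2\Gamma\kappa\ln B+A_x\qquad\text{for all }b\text{ and }n. \tag{7}
$$

#### 3) Existence of a certificate

A certificate with $\Gamma=1$ follows from the fixed-point argument of defensive forecasting [7], [8]. With $w=w(R)$, define the continuous map
$$
G(R)=Q(w)-Q(\bar w)+Q(w-\bar w).
$$
Then $\operatorname{tr}G(R)\ge-A_w$, and (2) gives $\operatorname{tr}(RG(R))\le0$.

Let $\delta=\epsilon/(2NA_w)$ and $\mathcal K=\{R\succeq\delta I:\operatorname{tr}R=1\}$. By Brouwer's theorem, some $R\in\mathcal K$ equals the Euclidean projection of $R+G(R)$ onto $\mathcal K$. For every $R'\in\mathcal K$, this matrix satisfies
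$$
\operatorname{tr}(R'G(R))\le\operatorname{tr}(RG(R))\le0 .
$$
Taking $R'=\delta I+(1-N\delta)yy^T$ with $\|y\|=1$ gives $y^TG(R)y\le2\delta A_w\le\epsilon$. This is (5) with $\Gamma=1$, and the condition number is at most $1/\delta$.

#### 4) The regret bound

It remains to steer between the directions of the scan. Up to time $n$, the announced matrices have condition number at most $\chi=2^{11}N^3A_wn^2$. Define the resolution
$$
\rho=\frac1{64n^2\chi}=\frac1{2^{17}N^3A_wn^4}.
$$

Suppose that $\|\nu-\nu'\|\le\rho$. There is a rotation $O$ with $O\nu=\nu'$ and $\|O-I\|\le\rho$, and it maps $\mathcal W_\nu$ onto $\mathcal W_{\nu'}$. Normalize $\|R_t\|=1$, and put $w=w_\nu(R_t)$ and $w'=w_{\nu'}(R_t)$. Applying $O$ or $O^T$ changes the squared $R_t$-norm of an admissible weight by at most $2\rho A_w$. Optimality of $w'$ thus gives
$$
\|O^Tw'\|_{R_t}^2\le\|Ow\|_{R_t}^2+2\rho A_w\le\|w\|_{R_t}^2+4\rho A_w .
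$$
By (2), $\|O^Tw'-w\|^2\le4\rho\chi A_w$, so $\|w'-w\|\le3\sqrt{\rho\chi A_w}$.

The two output powers therefore differ by at most $6\kappa\sqrt{\rho\chi}$ per snapshot. Rotating a competing sequence changes its power by at most $2\kappa\rho$ per snapshot. The regrets in the two directions thus differ by at most $8n\kappa\sqrt{\rho\chi}=\kappa$. With a reference bank of USBs, (4) and (7) yield
$$
\mathrm{Reg}_\nu(k,n)\le U(k,n)+2\Gamma\kappa\ln B+2\kappa \tag{8}
$$
for every $\nu$ within $\rho$ of the scan. The unit sphere has a $\rho$-net with at most $(3/\rho)^N$ points, so the following is proved.

**Theorem 1.** *For every finite scan, there is a deterministic tracker that satisfies (7) with $\Gamma=1$ against every sequence of reference banks. For every horizon $n$, there is a deterministic tracker such that, for all data, all unit vectors $\nu$ and all $0\le k<n$,*
$$
\mathrm{Reg}_\nu(k,n)\le U(k,n)+2\kappa N\ln\big(2^{19}N^3A_wn^4\big)+2\kappa .
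$$

The added term is paid once, regardless of the number of switches. The result also has a statistical reading. Suppose that $\mathbb E[x_tx_t^T\mid\text{past}]=\Sigma_t\succ0$ is a deterministic sequence with $k$ changes. By (2), the same bound then applies to $\mathbb E\sum_t\|w_\nu(R_t)-w_\nu(\Sigma_t)\|_{\Sigma_t}^2$. The tracker thus follows the omniscient Capon beamformer in each direction.

### B. Constructing a Sequential Algorithm

Brouwer's theorem does not supply an efficient algorithm. A single convex program is shown first to give a certificate with $\Gamma=4N$. A short sequence of convex programs then reduces $\Gamma$ to $O(\ln N)$. All programs need only be solved approximately.

#### 1) Fitting a covariance to a bank

For a bank $u$ and $0<\delta\le1$, define
$$
\Lambda(R)=\sum_b\pi_b\big[u_b^TRu_b-H_{\nu_b}(R)\big]+\delta\operatorname{tr}R,\qquad F(R)=\Lambda(R)-\ln\det R .
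$$
This objective combines the duality between generalized entropy and minimax decisions [14] with a log-determinant barrier, which plays a related role in contextual bandits [15].

Each $H_\nu$ is a minimum of linear functions, so $F$ is convex. With $M(R)=Q(u)-Q(w(R))+\delta I$, inequality (2) gives
$$
\Lambda(R)=\operatorname{tr}(RM(R))\ge\operatorname{tr}\big(R\,Q(w(R)-u)\big)+\delta\operatorname{tr}R . \tag{9}
$$
In particular, $F$ attains its minimum. Let $\mathrm{Fit}(u,\delta)$ denote any $R\succ0$ whose value is within $\xi=\delta/(80N)$ of that minimum.

Consider a perturbation $R'=R^{1/2}(I+E)R^{1/2}$, with $E$ symmetric and $\|E\|\le1/2$. If $w=w_\nu(R)$ and $w+d\in\mathcal W_\nu$, then (2) gives
$$
\|w+d\|_{R'}^2\ge\|w\|_{R'}^2+\tfrac12\|d\|_R^2-2\|E\|\,\|w\|_R\|d\|_R\ge\|w\|_{R'}^2-2\|E\|^2\|w\|_R^2 .
$$
Since $\|w\|_R^2\le\nu^TR\nu\le\operatorname{tr}R$, it follows that
$$
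0\le\Lambda(R')-\operatorname{tr}(R'M(R))\le2\|E\|^2\operatorname{tr}R . \tag{10}
$$
Thus $\nabla\Lambda=M$, and the exact minimizer of $F$ solves $M(R)=R^{-1}$. By (9) and $M\preceq2A_wI$, it lies in the set
$$
(2A_w)^{-1}I\preceq R\preceq(N/\delta)I. \tag{11}
$$

Now let $R=\mathrm{Fit}(u,\delta)$ and $M=M(R)$. Comparing $R$ with $R/2$ gives $\Lambda(R)/2-N\ln2\le\xi$. Hence $\Lambda(R)\le2N$ and $\operatorname{tr}R\le2N/\delta$.

Suppose that $y^TR^{1/2}MR^{1/2}y<1/2$ for some unit vector $y$. Taking $E=syy^T$ with $s=\delta/(20N)$ in (10) would give
$$
F(R')-F(R)<\frac s2+\frac{4Ns^2}\delta-\ln(1+s)\le-\frac s2+\frac{5Ns^2}\delta=-\xi,
$$
which is impossible. Together with (3) and (9), this proves
$$
\operatorname{tr}(RM)\le2N,\qquad R^{-1}\preceq2M,\qquad Q(w(R)-u)\preceq4NM. \tag{12}
$$
Also $R^{-1}\preceq4A_wI$, so the condition number of $R$ is at most $8NA_w/\delta$.

#### 2) Halving the available improvement

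The factor $4N$ in (12) multiplies $M$, the amount by which the fitted bank improves on $u$. The factor is harmless if little improvement remains. The reference bank is therefore first moved to one that can hardly be improved. Each move goes only halfway, so that the curvature of $Q$ pays for the distance traveled.

Let $J=\lceil2\log_2N\rceil+6$, so that $64N^2\le2^J\le128N^2$. Put
$$
u^0=\bar w,\qquad R_\circ=\mathrm{Fit}(\bar w,\epsilon),\qquad\delta_j=2^{-j}\epsilon,\qquad\zeta=\frac1{32N}.
$$
Given $u^j$, define
$$
T_j=Q(u^j)+\delta_jI,\qquad\mathcal C_j=\{\text{banks }v:\ Q(v)\preceq T_j\},\qquad m_j=\min_{v\in\mathcal C_j}\operatorname{tr}(R_\circ Q(v)). \tag{13}
$$
This is a convex program, because $y^TQ(v)y$ is convex in $v$ for each $y$. It is feasible, because $u^j\in\mathcal C_j$. For $0\le j<J$, choose $v^j\in\mathcal C_j$ with objective at most $m_j+\zeta$, and set
$$
u^{j+1}=\tfrac12(u^j+v^j).
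$$

At the first step, take $v^0=w(R_\circ)$, which minimizes the objective over all banks. It belongs to $\mathcal C_0$, since by (12) the matrix $M_\circ=T_0-Q(v^0)$ satisfies
$$
R_\circ^{-1}\preceq2M_\circ,\qquad\operatorname{tr}(R_\circ M_\circ)\le2N. \tag{14}
$$

The parallelogram identity gives
$$
T_j-T_{j+1}=\tfrac12\big[T_j-Q(v^j)\big]+Q(u^{j+1}-u^j). \tag{15}
$$
Both terms on the right are positive semidefinite. Hence $\mathcal C_{j+1}\subseteq\mathcal C_j$ and $m_{j+1}\ge m_j$.

Measure the remaining improvement by $g_j=\operatorname{tr}(R_\circ T_j)-m_j$. From (15),
$$
g_{j+1}\le\tfrac12\big[\operatorname{tr}(R_\circ T_j)+m_j+\zeta\big]-m_j=\tfrac12(g_j+\zeta).
$$
Since $g_0\le2N$ by (14),
$$
g_J\le2N\cdot2^{-J}+\zeta\le\frac1{16N}. \tag{16}
$$

#### 3) The final fit

Let $R=\mathrm{Fit}(u^J,\delta_J)$, $w=w(R)$ and $M=T_J-Q(w)$. By (12), $M\succ0$. Therefore $w\in\mathcal C_J$ and $\operatorname{tr}(R_\circ M)\le g_J$. Applying (12), (3), (14) and (16) in turn gives
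$$
Q(w-u^J)\preceq4NM\preceq4Ng_JR_\circ^{-1}\preceq8Ng_JM_\circ\preceq\tfrac12M_\circ .
$$
The last displacement is thus paid for by the gain of the first step. Summing (15) now yields
$$
\begin{aligned}
Q(\bar w)-Q(w)+\epsilon I\ \succeq\ T_0-T_J\ &\succeq\ \tfrac12M_\circ+\sum_{j<J}Q(u^{j+1}-u^j)\\
&\succeq\ Q(w-u^J)+\sum_{j<J}Q(u^{j+1}-u^j)\ \succeq\ \frac{Q(w-\bar w)}{J+1}.
\end{aligned}
$$
The last step is the Cauchy–Schwarz inequality for $J+1$ increments whose sum is $w-\bar w$. The condition number of $R$ is at most $8NA_w/\delta_J\le2^{10}N^3A_w/\epsilon$. Hence $R$ is a $(J+1,\epsilon)$-certificate.

#### 4) Computational cost

Operations are counted in real arithmetic, with eigendecompositions and evaluations of (1) treated as standard subroutines. The following property of the ellipsoid method is used [16]. Suppose a compact convex set in $\mathbb R^p$ lies in a known ball of radius $r_1$ and contains a ball of radius $r_0$, and a convex function on it is bounded in magnitude by $V$. Then a feasible point within $\xi$ of the minimum is found in $O(p^2\ln(r_1V/r_0\xi))$ steps. Each step requires one subgradient or one separating hyperplane.

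For the two fits, the domain is (11), the ratio $r_1/r_0$ is $\sqrt N$, and $V=O(N^2A_w/\delta)$. The gradient is $M(R)-R^{-1}$.

For (13), the banks form a product of $B$ equal balls of dimension $N-1$. By convexity, $\mathcal C_j$ contains $(1-s)u^j+sv$ for every bank $v$, where $s=\delta_j/A_w$. Thus $r_1/r_0\le\sqrt B\,A_w/\delta_j$, and $V\le2NA_w/\epsilon$. If the matrix constraint is violated, a top eigenvector $y$ of $Q(v)-T_j$ gives a separating hyperplane through the gradient of $y^TQ(v)y$.

None of these bounds depends on $\pi$. This completes the proof of the main result.

**Theorem 2.** *Let $\Gamma=\lceil2\log_2N\rceil+7$. For every scan, every sequence of reference banks and all data, the deterministic tracker above satisfies*
$$
\sum_{t=1}^n\big(w_{\nu_b}(R_t)^Tx_t\big)^2\le\sum_{t=1}^n\big(\bar w_{t,b}^Tx_t\big)^2+2\Gamma\kappa\ln B+A_x
$$
*for all $b$ and $n$. Given the reference bank, $R_t$ is computed from $\Gamma$ convex programs, in time polynomial in $N$, $B$ and $\ln(2tA_w)$. With a reference bank of USBs, (8) holds for all $0\le k<n$ and every direction within $\rho$ of the scan.*

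For a bearing scan, the steering vectors trace a curve of some length $\ell$, and $B\le1+\ell/\rho$ points suffice. Every bearing in the continuum then has regret at most
$$
U(k,n)+O\big(\kappa\ln N\,\ln(nNA_w(1+\ell))\big),
$$
at a cost polynomial in $n$, $N$, $A_w$ and $\ell$.

### C. Algorithmic Description

Table I collects the symbols used in the implementation.

**Table I. Algorithm notation**

| Symbol | Description |
|---|---|
| $\bar w$ | Reference bank, one USB per direction |
| $D_b$ | Accumulated excess power in direction $b$ |
| $\pi_b$ | Probability assigned to direction $b$ |
| $R_\circ$ | Preliminary fit, used to measure improvement |
| $u^j$ | Bank after $j$ halving steps |

**Algorithm 1: Universal Covariance Tracker**

Set $J=\lceil2\log_2N\rceil+6$, $\eta=1/(2\kappa(J+1))$ and $D_b=0$. For $t=1,2,\dots$:

1. Read the reference bank $\bar w$. Set $\pi_b\propto e^{\eta D_b}$ and $\epsilon=1/(t(t+1))$.
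2. Compute $R_\circ=\mathrm{Fit}(\bar w,\epsilon)$ and $u^1=(\bar w+w(R_\circ))/2$.
3. For $j=1,\dots,J-1$, solve (13) to accuracy $1/(32N)$ for $v^j$, and set $u^{j+1}=(u^j+v^j)/2$.
4. Announce $R_t=\mathrm{Fit}(u^J,2^{-J}\epsilon)$.
5. Observe $x_t$, add $(w_{\nu_b}(R_t)^Tx_t)^2-(\bar w_b^Tx_t)^2$ to each $D_b$, and update the USBs.

## IV. Demonstrative Examples

### A. A Common Memory Cannot Serve Two Directions

A simpler design would use one distribution over memory lengths for the whole scan. To rule this out, call any sequence $0\le a_1\le\dots\le a_{t-1}$ a *window*. With loading $\lambda>0$, its beamformer is
$$
\frac{S^{-1}\nu}{\nu^TS^{-1}\nu},\qquad S=\lambda I+\sum_{j<t}a_jx_jx_j^T .
$$
At each time, a *common-memory scanner* uses the past data to select a finitely supported distribution over windows. In every direction, it averages the corresponding weights under this same distribution. The loading may depend on the past, the window and the direction.

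This class contains sliding windows of adaptive length and adaptive forgetting factors. It also contains the Capon beamformer of any mixture of the USB's state covariances, and the USB with any shared posterior.

#### 1) The environment

Take $N=3$, $A_x=3$ and $A_w=2$, with the coordinate vectors $e_1,e_2$ as look directions. Let $L\ge8$ be even, let $L$ divide $n$, and put $p=1/L$. The snapshots are
$$
x_t=(y_t,\sigma_t,1)^T,
$$
where the $y_t$ are independent Bernoulli variables of mean $p$, and $\sigma_t=\pm1$ changes sign after each block of $L$ snapshots.

In direction $e_1$, the competitor is the fixed weight $(1,0,-p)$, whose output is $y_t-p$. In direction $e_2$, the competitor is $(0,1,-\sigma_t)$, which has zero output and $n/L-1$ switches. Let $\Delta_1$ and $\Delta_2$ be the scanner's expected excess powers over these competitors at time $t$, given the past. Both are nonnegative at all times.

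#### 2) The mass of a window

Fix $t$ in the second half of a block. By negating the second coordinate if necessary, assume $\sigma_t=1$. Normalize a nonzero window to total mass one, rescaling $\lambda$ accordingly. Let $q$ be its mass before the current block, $o$ its mass on snapshots with $\sigma_j=-1$, and $m=\sum_ja_jy_j$.

Every earlier positive block is followed by a complete negative block. Every negative block is followed by at least $L/2$ observed positive snapshots. Monotonicity of the window therefore gives
$$
q/2\le o\le2/3 .
$$

Let $\mathcal E_t$ be the event that both of the following hold:

- The current block has contained no $y_j=1$ before time $t$.
- For every $r$, the last $r$ snapshots before the block contain at most $2pr$ ones.

The first condition has probability at least $(1-p)^{L-1}\ge1/e$. Sample means form a reversed martingale, so Doob's maximal inequality gives probability at least $1/2$ for the second. The two conditions are independent, and hence $\Pr(\mathcal E_t)>1/6$.

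The part of a window before the current block is a nonnegative combination of indicators of such final stretches. On $\mathcal E_t$, every window therefore satisfies $m\le2pq$.

#### 3) The trade-off

Assume $\mathcal E_t$. In direction $e_1$, the window's weight $(1,-\alpha,-\beta)$ minimizes
$$
\sum_ja_j(y_j-\alpha\sigma_j-\beta)^2+\lambda(\alpha^2+\beta^2).
$$
The problem separates in the variables $\beta\pm\alpha$. The output at time $t$ is $y_t-h$, where
$$
h=\alpha+\beta\le\frac m{1-o+\lambda/2}\le6pq. \tag{17}
$$

In direction $e_2$, write the weight as $(-\alpha',1,-\beta')$. Its normal equations are
$$
(m+\lambda)\alpha'=\sum_ja_jy_j(\sigma_j-\beta'),\qquad(1+\lambda)\beta'=1-2o-\alpha'm .
$$
If $\beta'>0$, the first gives $|\alpha'|\le1+\beta'$. The second then gives $(1-\beta')(1-m)\ge2(o-m)\ge(1-4p)q$. Since $p\le1/8$ and $m<1$,
$$
1-\beta'\ge q/2. \tag{18}
$$
This also holds when $\beta'\le0$. The zero window satisfies (17) and (18) with the convention $q=1$.

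Both inequalities are linear, so they hold for the averages $\bar h,\bar\beta',\bar q$ under the scanner's distribution. Moreover,
$$
\Delta_1=(\bar h-p)^2,\qquad\Delta_2\ge(1-p)(1-\bar\beta')^2 .
$$
If $\bar q\le1/12$, then $L^2\Delta_1\ge1/4$. Otherwise $\Delta_2\ge(7/8)/576>1/660$. Summing over the $n/2$ eligible times shows that the expected total of $L^2\Delta_1+\Delta_2$ is at least $n/7920$. The best competitors in hindsight do at least as well as the two chosen above, and some realization attains at least the expectation. This proves the following.

**Theorem 3.** *Let $L\ge8$ be an even divisor of $n$. For every common-memory scanner, there is a sequence in $\mathbb R^3$ with $\|x_t\|^2\le3$ on which*
$$
L^2\,\mathrm{Reg}_{e_1}(0,n)+\mathrm{Reg}_{e_2}(n/L-1,n)\ \ge\ n/8000 .
$$
*In particular, when $n=L^3$, one of the two directions has $\mathrm{Reg}_\nu(k,n)\ge(k+1)n^{1/3}/16000$ for some $k$.*

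Note that $U(n/L-1,n)=O(n\ln L/L)$. Taking $L$ to be a large constant shows that a scanner whose regret is always $O(U(k,n))$ in direction $e_2$ has *linear* worst-case regret against a fixed weight in direction $e_1$. Algorithm 1 attains $U(k,n)+O(1)$ in both directions.

### B. The Cost of a Larger Scan

The second example concerns the term $\ln B$. Take $N=2$, $A_x=1$, $A_w=2$ and any scan with $B\ge20$. Write
$$
\nu=(\cos\phi,\sin\phi),\qquad\nu^\perp=(-\sin\phi,\cos\phi).
$$
The admissible weights are $\nu+\theta\nu^\perp$ with $|\theta|\le1$. After a rotation, at least $B/20$ directions satisfy $|\phi|\le\pi/20$. Declare $3^r$ of them active, where $r=\lfloor\log_3(B/20)\rfloor$.

For a Capon weight, $\theta$ has the sign of $-\nu^TR\nu^\perp$. This is a linear combination of $\cos2\phi$ and $\sin2\phi$, so it changes sign at most once on the arc.

At each step, divide the active directions into three equal consecutive groups. Let the reference bank use $\theta=+1,-1,+1$ on these groups, and $\theta=0$ elsewhere. Whatever matrix is announced, some group with reference sign $s$ has $s\theta\le0$ for all of its Capon weights. Retain only that group, and present the snapshot $x=(1,-s)^T/\sqrt2$.

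For the weight $\nu+\theta\nu^\perp$, the output is
$$
\big[(\cos\phi-s\sin\phi)-s\theta(\cos\phi+s\sin\phi)\big]/\sqrt2 .
$$
In each retained direction, the reference power is therefore $2\sin^2\phi<0.05$. The tracker's power is at least $(1-|\sin2\phi|)/2>0.34$. One direction is retained through all $r$ steps, which proves the following.

**Theorem 4.** *For every planar scan with $B\ge20$ and every deterministic tracker, there are reference banks and unit snapshots for which, at time $r=\lfloor\log_3(B/20)\rfloor$,*
$$
\max_bD_b(r)\ge r/4 .
$$

The dependence on $B$ in Theorem 2 is thus of the optimal order for general reference banks. The example does not rule out a smaller overhead for the particular bank of USBs.

## V. Conclusion

Universal switching is compatible with steering a single covariance matrix. Every direction of a finite scan retains its own switching guarantee, up to an additive term that does not grow with time, and the matrix can be computed deterministically by convex optimization. No common window over past snapshots has this property, however it is adapted.

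The results are analytical, and no experiments are reported. The tracker runs a bank of beamformers internally, so it provides a common description of the scan without reducing computation. Two questions remain open. One is whether the factor $\ln N$ can be removed in deterministic polynomial time. The other is whether the full sphere of steering vectors can be covered in time polynomial in $N$, since the net used for Theorem 1 is exponentially large.

## References

[1] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, no. 8, 1969.

[2] M. Mittal, R. M. Corey, J. R. Buck, and A. C. Singer, "A switching beamformer for highly non-stationary environments," arXiv:2606.08385, 2026.

[3] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[4] S. S. Kozat and A. C. Singer, "Universal switching linear least squares prediction," *IEEE Trans. Signal Process.*, vol. 56, no. 1, 2008.

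[5] H. Luo, S. Senapati, and V. Sharan, "Optimal multiclass U-calibration error and beyond," in *Proc. NeurIPS*, 2024.

[6] R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider, "Toward simultaneously optimal regret in U-calibration," arXiv:2606.18527, 2026.

[7] A. Chernov and V. Vovk, "Prediction with expert evaluators' advice," arXiv:0902.4127, 2009.

[8] A. Chernov, Y. Kalnishkan, F. Zhdanov, and V. Vovk, "Supermartingales in prediction with expert advice," *Theoret. Comput. Sci.*, vol. 411, 2010.

[9] G. Noarov, R. Ramalingam, A. Roth, and S. Xie, "High-dimensional prediction for sequential decision making," arXiv:2310.17651, 2023.

[10] B. H. Zhang *et al.*, "Expected variational inequalities," arXiv:2502.18605, 2025.

[11] G. Farina and J. C. Perdomo, "An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization," arXiv:2604.19592, 2026.

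[12] J. Liu, H. Luo, and L. J. Ratliff, "Omniprediction for all mixable proper losses and beyond," arXiv:2610.41023, 2026.

[13] H. Cox, R. M. Zeskind, and M. M. Owen, "Robust adaptive beamforming," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 35, no. 10, 1987.

[14] P. D. Grünwald and A. P. Dawid, "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Ann. Statist.*, vol. 32, no. 4, 2004.

[15] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," in *Proc. NeurIPS*, 2020.

[16] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, no. 3–4, Sec. 2.2, 2015.
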